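# On learning with membership queries versus weak pseudorandom generation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köbler and Lindner proved that weak pseudorandom function generators exist exactly when Boolean circuits cannot be learned in polynomial time with membership queries, whether the queries are non-adaptive on the uniform distribution or adaptive on any non-trivial p-samplable distribution. We give a short, self-contained proof. Its learning algorithm outputs a single majority of independent votes, and one second-moment calculation replaces the appeal to the XOR lemma.

## 1 Introduction

An algorithm that learns a class of functions can tell its members from a random function, so pseudorandom functions are hard to learn [17, 5]. Köbler and Lindner [13] found a converse. They call a function generator *weakly* pseudorandom if no efficient test has a noticeable advantage on every seed. They show that such a generator exists if and only if Boolean circuits are not pac-learnable with membership queries.

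The difficult direction turns a test into a learning algorithm. The proof in [13] passes through an auxiliary family of string generators and quotes two results. The first is the uniform reconstruction procedure for the Nisan-Wigderson generator with polynomial designs [15, 1, 11], which gives a weak predictor. The second is Boneh and Lipton's learning version [2] of Yao's XOR lemma [19], which makes the predictor accurate. Later reductions from distinguishing to learning [3, 16] have the same two stages (see [4] for a survey). In [3] the second stage combines direct product decoding [10] with the Goldreich-Levin algorithm.

Here we keep this plan and simplify both stages. The main change is in the second. The classical proofs of the XOR lemma use an induction over the coordinates, a hard-core set, or a direct product theorem [14, 9, 6]. Viola's recent short proofs [18], which also use majority, are stated as bounds on circuit size, whereas a learner must find its circuit as well (cf. [8]). Our learner picks one random coordinate and outputs the majority of independent votes, each made from two runs of the weak predictor. It does not iterate, estimate a correlation, or choose among candidate hypotheses. The analysis needs no induction, case distinction or Chernoff bound.

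In the first stage we replace the polynomial design by periodic sequences with distinct prime periods. The design property then reduces to the fact that an integer with $\nu$ distinct prime factors is at least $2^\nu$. We define the function generator directly, without intermediate string generators. Apart from elementary probability and the simulation of machines by circuits, the only fact we assume is Chebyshev's bound $O(d\log d)$ on the $d$-th prime.

To our knowledge, the voting rule and its analysis (Theorem 1) are new, but they have precedents. Conditional correlations appear in Levin's proof [14], and runs on overlapping tuples are compared in [10]. Placing the challenge in a random coordinate, to obtain the $k$-th root of a success probability, is familiar from parallel repetition [20]. The remaining ideas are not ours. Lemma 1 and Theorem 3 follow [13]. Lemma 2 is the argument of Yao and of Nisan and Wigderson [19, 15], applied to the design that comes from the Chinese remainder code (see [7] for this code).

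## 2 Preliminaries

Boolean functions take the values $\pm1$, and $\mathcal B_n$ is the set of all functions $\{0,1\}^n\to\{-1,1\}$. For $c\in\mathcal B_n$ we define $c^{\otimes k}\in\mathcal B_{kn}$ by
$$c^{\otimes k}(x_1,\dots,x_k)=c(x_1)\cdots c(x_k).$$
Random choices are independent, and they are uniform unless another distribution is specified.

An *ensemble* $\mathcal D$ consists of a distribution $\mathcal D_n$ on $\{0,1\}^n$ for each $n$. It is *p-samplable* if $\mathcal D_n$ can be sampled in time polynomial in $n$. The *Rényi entropy* of $\mathcal D_n$ is $-\log\sum_z\mathcal D_n(z)^2$.

### 2.1 Predictability

The *target* is an unknown function $c\in\mathcal B_n$, computed by a circuit whose (possibly padded) description has length $s$. A learning algorithm is given $s$ and $n$. It may request examples $(Z,c(Z))$ with $Z$ drawn from $\mathcal D_n$, and it may make *membership queries* for values $c(z)$ of its choice. The queries are *non-adaptive* if they do not depend on earlier answers.

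**Definition 1.** Boolean circuits are *pac-learnable* on $\mathcal D$ in polynomial time if there is an algorithm with the following property. For every target $c$ and all $\epsilon,\delta>0$, it runs in time polynomial in $s,n,1/\epsilon,1/\delta$, and with probability at least $1-\delta$ it outputs a circuit that differs from $c$ on a set of $\mathcal D_n$-measure at most $\epsilon$.

A *prediction algorithm* outputs no circuit. After its last oracle call it receives a fresh challenge $Z$ drawn from $\mathcal D_n$ and guesses $c(Z)$.

**Definition 2.** Boolean circuits are *weakly predictable* on $\mathcal D$ in polynomial time if, for some polynomial $p$, a prediction algorithm runs in time $p(s,n)$ and is correct with probability at least $\frac12+\frac1{p(s,n)}$ for every target.

Pac-learnability implies weak predictability with the same kind of queries: take $\epsilon=\delta=1/8$ and evaluate the output circuit on the challenge.

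## 3 Weak versus strong prediction

In this section we turn a weak predictor for $c^{\otimes k}$ into an accurate predictor for $c$. Let $P$ be a random function in $\mathcal B_{kn}$, with an arbitrary distribution. For $1\le j\le k$, a *$j$-vote* is the random function $V\in\mathcal B_n$ obtained by drawing $P$ and $n$-bit strings $X_1,\dots,X_k,X'_{j+1},\dots,X'_k$, and setting
$$V(x)=P(X_1,\dots,X_k)\cdot P(X_1,\dots,X_{j-1},x,X'_{j+1},\dots,X'_k)\cdot\prod_{i\ge j}c(X_i)\prod_{i>j}c(X'_i).$$
In words, the vote reads a guess for $c(x)$ off the second run of $P$, and reverses it if $P$ was wrong in the first run. It uses the values of $c$ only at random points that do not depend on $x$.

**Theorem 1.** *Suppose that $\mathsf E\big(P(X)\,c^{\otimes k}(X)\big)\ge\gamma>0$ for a random $X\in\{0,1\}^{kn}$. Choose $j\in\{1,\dots,k\}$ at random, and let $h$ be the majority of $t=\lceil k/\gamma^4\rceil$ independent $j$-votes, with ties broken arbitrarily. Then, over the choice of $h$ and of $Z\in\{0,1\}^n$,*
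$$\Pr\big(h(Z)\ne c(Z)\big)\le\frac{1+2\ln(1/\gamma)}{k}.$$

*Proof.* Let $G=P\cdot c^{\otimes k}$. For $0\le i\le k$ put
$$M_i=\mathsf E\big(G(X_1,\dots,X_k)\mid P,X_1,\dots,X_i\big),\qquad a_i=\mathsf E(M_i^2).$$
Since $\mathsf E(M_i)\ge\gamma$ and $|M_i|\le1$, we have $\gamma^2\le a_i\le1$.

Fix $j$ and write $R=(P,X_1,\dots,X_{j-1})$. Then $M_{j-1}$ is a function of $R$, and $M_j$ is a function of $(R,X_j)$. Because $c(X_i)^2=1$, a $j$-vote satisfies
$$c(x)V(x)=G(X_1,\dots,X_k)\cdot G(X_1,\dots,X_{j-1},x,X'_{j+1},\dots,X'_k).$$
Given $R$, the two factors are independent. Hence the mean of $c(x)V(x)$ is
$$v(x)=\mathsf E\big(M_{j-1}(R)\,M_j(R,x)\big).$$
Averaging $M_j(R,x)$ over $x$ gives $M_{j-1}(R)$, so $\mathsf E(v(Z))=a_{j-1}$. By Cauchy-Schwarz, $v(x)^2\le a_{j-1}\,\mathsf E(M_j(R,x)^2)$, so $\mathsf E(v(Z)^2)\le a_{j-1}a_j$.

Let $S$ be the average of $c(Z)V(Z)$ over the $t$ votes, so that $h(Z)=c(Z)$ whenever $S>0$. Given $Z$, it has mean $v(Z)$ and variance at most $1/t\le a_{j-1}a_j/k$. Therefore
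$$\mathsf E(S)=a_{j-1},\qquad \mathsf E(S^2)\le(1+1/k)\,a_{j-1}a_j .$$
By Cauchy-Schwarz again, $0<\mathsf E(S)\le\mathsf E(S\cdot 1_{S>0})\le\sqrt{\mathsf E(S^2)\Pr(S>0)}$. Thus
$$\Pr(S>0)\ge\frac{\mathsf E(S)^2}{\mathsf E(S^2)}\ge e^{-1/k}\,\frac{a_{j-1}}{a_j}.$$

The $k$ ratios $a_{j-1}/a_j$ have product $a_0/a_k\ge\gamma^2$. By the inequality of arithmetic and geometric means, their average is at least $\gamma^{2/k}$. So for a random $j$,
$$\Pr\big(h(Z)=c(Z)\big)\ge e^{-1/k}\gamma^{2/k}\ge1-\frac{1+2\ln(1/\gamma)}k.\qquad\square$$

## 4 Weak pseudorandom generators

A *function generator* is a polynomial-time computable ensemble $f:\{0,1\}^{l(N)}\times\{0,1\}^N\to\{-1,1\}$, where $l$ is polynomially bounded. Each *seed* $\sigma\in\{0,1\}^{l(N)}$ gives a function $f_\sigma=f(\sigma,\cdot)\in\mathcal B_N$. A *test* is a probabilistic polynomial-time oracle algorithm $T$. Its *worst-case advantage* for $f$ at length $N$ is
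$$\min_\sigma\ \Pr\big(T^{f_\sigma}(0^N)\text{ accepts}\big)-\Pr\big(T^F(0^N)\text{ accepts}\big),$$
where $F\in\mathcal B_N$ is random.

**Definition 3.** [13] A function generator is a *weak pseudorandom function generator* if, for every test and every positive integer $b$, the worst-case advantage is below $N^{-b}$ at infinitely many lengths $N$.

A test may query an exponentially large domain adaptively. As in [13], hashing lets us regard it as a test on a short string. Let $r=2^m$ and identify $\{0,1\}^m$ with $\{1,\dots,r\}$. For $y\in\{-1,1\}^r$ and a Boolean $m\times N$ matrix $H$, let $y\circ H\in\mathcal B_N$ be the function $z\mapsto y_{Hz}$, where $Hz$ is computed modulo 2.

**Lemma 1.** *Suppose that $T$ makes at most $q$ queries on input $0^N$. For random $Y$, $H$ and $F$, its acceptance probabilities with the oracles $Y\circ H$ and $F$ differ by at most $q^2/(2r)$.*

*Proof.* Answer each new query of $T$ with a fresh random sign. This simulates $F$, and the resulting queries are independent of $H$. It also simulates $Y\circ H$, with the entries of $Y$ drawn when first needed, unless two distinct queries $z,z'$ satisfy $Hz=Hz'$. There are fewer than $q^2/2$ pairs of queries, and each collides with probability $1/r$. $\square$

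## 5 Weak pseudorandomness versus predictability

In this section we prove the equivalence. We first show how a test on strings yields the weak predictor required by Theorem 1. Let $p_1<p_2<\cdots$ be the primes.

**Definition 4.** A sequence $w:\mathbb Z\to\{0,1\}^d$ is *prime-periodic* if, for each $j$, the $j$-th bit of $w(i)$ depends only on $i\bmod p_j$. For $g\in\mathcal B_d$ and a given length $r$, we write
$$g[w]=\big(g(w(1)),\dots,g(w(r))\big).$$

Such a sequence is described by $p_1+\dots+p_d$ freely chosen bits. This number is polynomial in $d$ and does not depend on $r$.

**Lemma 2.** *Let $g\in\mathcal B_d$, and let $Q:\{-1,1\}^r\to\{-1,1\}$ be a random circuit, with an arbitrary distribution. Suppose that for a random prime-periodic $W$ and a random $Y\in\{-1,1\}^r$,*
$$\mathsf E\big(Q(g[W])\big)-\mathsf E\big(Q(Y)\big)\ge\alpha.$$
*From one sample of $Q$ we can construct a random circuit $P$ with $\mathsf E(P(X)g(X))\ge\alpha/r$ for a random $X\in\{0,1\}^d$. The construction takes time polynomial in $d$, $r$ and $|Q|$, and makes at most $r^2$ non-adaptive queries to $g$.*

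*Proof.* Choose $i\in\{1,\dots,r\}$, $W$ and $Y$ at random. For $x\in\{0,1\}^d$, obtain $W^x$ from $W$ by overwriting the $d$ description bits that make up $W(i)$, so that $W^x(i)=x$. Put
$$P(x)=Y_i\cdot Q\big(g(W^x(1)),\dots,g(W^x(i-1)),Y_i,\dots,Y_r\big).$$

For $1\le i'<i$, the string $W^x(i')$ depends only on those bits $x_j$ for which $p_j$ divides $i-i'$. If there are $\nu$ such bits, then $2^\nu\le i-i'<r$. So $x\mapsto g(W^x(i'))$ is given by a table with fewer than $r$ entries. We fill all these tables by queries that depend only on $i$ and $W$, and wire them into $Q$. This gives a circuit for $P$.

For $0\le i\le r$, let $e_i$ be the mean of $Q(g(W(1)),\dots,g(W(i)),Y_{i+1},\dots,Y_r)$. For fixed $i$ and random $X$, the sequence $W^X$ is again uniform, and $g(X)=g(W^X(i))$. The factor $1+Y_i\,g(X)$ equals 2 if $Y_i=g(X)$ and 0 otherwise. Multiplying the value of $Q$ in the definition of $P(X)$ by this factor therefore changes its mean from $e_{i-1}$ to $e_i$. Hence $\mathsf E(P(X)g(X)\mid i)=e_i-e_{i-1}$, and averaging over $i$ gives $(e_r-e_0)/r\ge\alpha/r$. $\square$

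We now define the generator $f^*$. For input length $N$, let $k=N^2$. A seed encodes

- a circuit $c$ with $n\le N$ inputs and a description of length at most $N$,
- a prime-periodic sequence $w:\mathbb Z\to\{0,1\}^{kn}$, and
- a Boolean $m\times N$ matrix $H$ with $m\le N$.

These data fit into $l(N)$ bits for a fixed polynomial $l$. We set
$$f^*_{c,w,H}(z)=c^{\otimes k}\big(w(Hz)\big),$$
and let malformed seeds give the constant function 1. Computing $w(Hz)$ only requires reducing $Hz$ modulo the first $kn$ primes, so $f^*$ is computable in polynomial time.

**Theorem 2.** *If Boolean circuits are not pac-learnable with non-adaptive membership queries on the uniform distribution in polynomial time, then $f^*$ is a weak pseudorandom function generator.*

*Proof.* Suppose that $f^*$ is not weakly pseudorandom. Then there are a test $T$ and constants $b,N_0$ such that, for all $N\ge N_0$, the test runs in time $q=N^b$ and has worst-case advantage at least $1/q$. Let $r=2^m$ be the power of two with $q^3\le r<2q^3$. By enlarging $N_0$ we may assume that $m\le N$ and $1+2\ln(qr)\le N$.

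To learn a target $c$ with parameters $s,n,\epsilon,\delta$, take
$$N=\max\{s,\,n,\,\lceil1/(\epsilon\delta)\rceil,\,N_0\},\qquad k=N^2,\qquad g=c^{\otimes k}.$$
Choose $H$ and the coins of $T$ at random, and let $Q$ be a circuit with $Q(y)=1$ if $T^{y\circ H}(0^N)$ accepts, and $Q(y)=-1$ otherwise. We can sample $Q$ in time polynomial in $N$.

For all $w$ and $H$, the oracle $g[w]\circ H$ is exactly $f^*_{c,w,H}$. So the advantage of $T$ and Lemma 1 give
$$\mathsf E\big(Q(g[W])\big)-\mathsf E\big(Q(Y)\big)\ge2\Big(\frac1q-\frac{q^2}{2r}\Big)\ge\frac1q.$$
By Lemma 2 we can sample circuits $P$ that satisfy the hypothesis of Theorem 1 with $\gamma=1/(qr)$. The learner outputs the majority circuit $h$ of that theorem. Its expected error is at most
$$\frac{1+2\ln(qr)}{N^2}\le\frac1N\le\epsilon\delta.$$
By Markov's inequality, the error exceeds $\epsilon$ with probability at most $\delta$.

There are $k(qr)^4$ votes, each built in time polynomial in $N$. A query to $g$ is answered by $k$ queries to $c$, and all queries are determined by the parameters and the learner's coins. Thus the learner is non-adaptive and runs in polynomial time, contrary to the assumption. $\square$

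For the converse we must exclude distributions so concentrated that memorizing examples already gives a weak predictor [12].

**Definition 5.** An ensemble $\mathcal D$ is *non-trivial* if the Rényi entropy of $\mathcal D_n$ is $\omega(\log n)$.

In [13], following [12], an ensemble is called trivial when this entropy is $O(\log n)$. The proof of Theorem 3 there uses non-triviality at all large lengths, since a test has to succeed at all large lengths. Definition 5 makes this reading explicit.

**Theorem 3.** *If there is a weak pseudorandom function generator $f$, then Boolean circuits are not weakly predictable with membership queries on any non-trivial p-samplable ensemble $\mathcal D$ in polynomial time.*

*Proof.* The functions $f_\sigma\in\mathcal B_n$ have circuit descriptions of a common polynomial length. A weak predictor for circuits therefore gives an algorithm $A$ and a polynomial $q=q(n)$ such that $A$ runs in time $q$ and predicts every $f_\sigma$ with probability at least $\frac12+\frac1q$.

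Let $T$ run $A$ for at most $q$ steps, drawing the examples and the challenge $Z$ from $\mathcal D_n$ and taking all labels from its own oracle. It accepts if the guess of $A$ equals the oracle's value at $Z$. Then $T$ accepts every $f_\sigma$ with probability at least $\frac12+\frac1q$.

Now let the oracle be a random function $F$. The challenge is independent of the at most $q$ points whose labels $A$ has seen. It is one of them with probability at most
$$q\max_z\mathcal D_n(z)\le q\Big(\sum_z\mathcal D_n(z)^2\Big)^{1/2}=n^{-\omega(1)}.$$
Otherwise $F(Z)$ is a random sign independent of the guess. So $T$ accepts $F$ with probability at most $\frac12+n^{-\omega(1)}$. Its worst-case advantage is then at least $1/(2q)$ for all large $n$, which contradicts Definition 3. $\square$

Together these theorems give the main result of Köbler and Lindner [13, Corollary 1].

**Corollary 1.** *The following statements are equivalent.*

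1. *Some function generator is weakly pseudorandom.*
2. *No polynomial-time algorithm pac-learns Boolean circuits on the uniform distribution with non-adaptive membership queries.*
3. *For every non-trivial p-samplable ensemble $\mathcal D$, no polynomial-time algorithm pac-learns Boolean circuits on $\mathcal D$ with membership queries.*

*Proof.* Theorem 2 shows that 2 implies 1, and Theorem 3 shows that 1 implies 3. The uniform ensemble is non-trivial and p-samplable, so 3 implies 2. $\square$

Since Theorem 2 constructs a pac-learner while Theorem 3 rules out even weak prediction, the corollary also holds with weak prediction in place of pac-learning. The versions for individual concept classes in [13] follow as well. A class that can be evaluated in polynomial time has polynomial-size circuits, so the learner of Theorem 2 applies to it, and the proof of Theorem 3 uses the guarantee on $A$ only for the targets $f_\sigma$.

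## References

[1] A. Blum, M. Furst, M. Kearns, and R. J. Lipton. Cryptographic primitives based on hard learning problems. In *Proc. CRYPTO 93*, pages 278–291, 1994.

[2] D. Boneh and R. J. Lipton. Amplification of weak learning under the uniform distribution. In *Proc. 6th COLT*, pages 347–351, 1993.

[3] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. In *Proc. 31st Computational Complexity Conference*, 2016.

[4] H. Goldberg, M. Nanashima, and I. C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.

[5] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4):792–807, 1986.

[6] O. Goldreich, N. Nisan, and A. Wigderson. On Yao's XOR-lemma. ECCC Report TR95-050, 1995.

[7] O. Goldreich, D. Ron, and M. Sudan. Chinese remaindering with errors. *IEEE Transactions on Information Theory*, 46(4):1330–1338, 2000.

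[8] T. Holenstein and G. Schoenebeck. General hardness amplification of predicates and puzzles. arXiv:1002.3534, 2010.

[9] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. 36th FOCS*, pages 538–545, 1995.

[10] R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. *SIAM Journal on Computing*, 39(4):1637–1665, 2010.

[11] R. Impagliazzo and A. Wigderson. Randomness vs. time: De-randomization under a uniform assumption. In *Proc. 39th FOCS*, pages 734–743, 1998.

[12] M. Kharitonov. Cryptographic hardness of distribution-specific learning. In *Proc. 25th STOC*, pages 372–381, 1993.

[13] J. Köbler and W. Lindner. On distribution-specific learning with membership queries versus pseudorandom generation. In *Proc. 20th FSTTCS*, 2000.

[14] L. A. Levin. One way functions and pseudorandom generators. *Combinatorica*, 7(4):357–363, 1987.

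[15] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167, 1994.

[16] I. C. Oliveira and R. Santhanam. Conspiracies between learning algorithms, circuit lower bounds and pseudorandomness. arXiv:1611.01190, 2016.

[17] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[18] E. Viola. Revisiting the XOR lemma. ECCC Report TR26-033, Revision 1, 2026. First version titled "Simple XOR lemma".

[19] A. C. Yao. Theory and applications of trapdoor functions. In *Proc. 23rd FOCS*, pages 80–91, 1982.

[20] K.-M. Chung and F.-H. Liu. Tight parallel repetition theorems for public-coin arguments. ECCC Report TR09-109, 2009.
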